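\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\D}{\mathbb D}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\Ei}{Ei}

\title{On the logarithmic complete monotonicity of the reciprocal quantiles in the gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reciprocal of every quantile in the gamma distribution is shown to be a logarithmically completely monotonic function of the shape parameter. The same is proved for the beta distribution with respect to its first parameter, provided that the second parameter is a positive integer.
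\end{abstract}

\section{Introduction}
For $p\in(0,1)$ and $x>0$, let $m_p(x)$ be the number determined by
\begin{equation}\label{eq:m}
\frac1{\Gamma(x)}\int_0^{m_p(x)}t^{x-1}e^{-t}\,dt=p,
\end{equation}
that is, the $p$-quantile of the gamma distribution with shape $x$. Expansions of $m_p$ for large $x$ are found in \cite{T,NO}. At the other end of the half-line, Pedersen \cite{P} showed that
$$
u_p(x)=p^{-1/x}m_p(x)
$$
is smooth on $[0,\infty)$, with a Taylor series at $0$ that is the same for all $p$. From this he obtained the behaviour near $0$ of all derivatives of $m_p$.

Much less is known about the derivatives on the whole half-line. Prompted by a conjecture of Chen and Rubin \cite{CR}, Berg and Pedersen proved that the median satisfies $0<m_{1/2}'<1$ and $m_{1/2}''>0$, see \cite{BP1,BP2}. Askitis \cite{A} proved that the $p$-quantile $q_{p,b}(x)$ of the beta distribution with parameters $x$ and $b$ is logarithmically concave in $x$, for all $p$ and all $b>0$. Letting $b\to\infty$ gives $(\log m_p)''\le0$.

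We determine the signs of all derivatives of $\log m_p$, for every $p$. Recall that $f$ is \emph{completely monotonic} if $(-1)^Nf^{(N)}\ge0$ on $(0,\infty)$ for all $N\geq 0$, and that $f>0$ is \emph{logarithmically completely monotonic} if $-f'/f$ is completely monotonic. The mean of the logarithm of a gamma variable is
$$
\int_0^1\log m_p(x)\,dp=\psi(x),
$$
where $\psi=\Gamma'/\Gamma$, and $\psi'$ is a classical example of a completely monotonic function. Our main result says that this property holds for each $p$ separately. Throughout we write
$$
\lambda=-\log p,\qquad \delta=\frac{\lambda}{2\pi}.
$$

\begin{thm}\label{thm:gamma}
For every $p\in(0,1)$ the function $1/m_p$ is logarithmically completely monotonic, and
$$
(-1)^{N-1}(\log m_p)^{(N)}(x)>0,\qquad x>0,\ N\ge1 .
$$
More precisely,
$$
\frac{m_p'(x)}{m_p(x)}=\int_0^\infty e^{-xs}s\,k(s)\,ds,
$$
where $k=k_p$ is a measurable function satisfying
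\begin{equation}\label{eq:k}
\frac{\lambda}{130}\le k(s)\le3\lambda+\frac{12}{s},\qquad s>0.
\end{equation}
\end{thm}

By standard facts (see \cite[Chapter 5]{SSV}) it follows that $m_p^{-c}$ is completely monotonic for all $c>0$. It also follows that $t\mapsto m_p(x)/m_p(x+t)$ is the Laplace transform of an infinitely divisible probability, with L\'evy density $e^{-xs}k_p(s)$. The constants in \eqref{eq:k} have not been optimized.

Theorem \ref{thm:gamma} is a limiting case of the next result. For integer $b$ it extends the theorem of Askitis from the second derivative to all derivatives.

\begin{thm}\label{thm:beta}
Let $p\in(0,1)$ and let $b$ be a positive integer. Then
$$
-\log q_{p,b}(x)=\int_0^\infty e^{-xs}k(s)\,ds,\qquad x>0,
$$
where $k=k_{p,b}$ satisfies \eqref{eq:k}.
\end{thm}

Unlike logarithmic concavity, this property fails for small $b>0$, see Remark \ref{rem:small-b}. Apart from that remark, non-integer values of $b$ are not treated.

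A familiar way to prove complete monotonicity is to exhibit a Pick function and to study its boundary values, as was done for functions related to $\Gamma$ in \cite{BP0,AB}. We start from this idea, but it cannot be applied as it stands, because $\log m_p$ is not a Pick function (Remark \ref{rem:u}). What remains true is that $\log q_{p,b}$ is holomorphic for $\Re x>0$ (Proposition \ref{prop:disc}), and is holomorphic with positive imaginary part for $\Im x>\delta$ (Proposition \ref{prop:upper}). The missing strip causes an error of order $\delta$ in the inverse Laplace transform. On the other hand, the factor $p^{1/x}$ isolated in \cite{P} contributes $\lambda=2\pi\delta$. The bounds in Proposition \ref{prop:axis}, which are uniform in $p$ and $b$, allow us to show in Proposition \ref{prop:sine} that this contribution exceeds the error. The theorems are deduced in Section \ref{sec:proofs}, and an elementary inequality is verified in Appendix \ref{sec:app}.

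For $b=1$ we have $q_{p,1}(x)=p^{1/x}$ and $k=\lambda$. From now on, $b=n+1$ with an integer $n\ge1$. Put $c(x)=x(x+1)\cdots(x+n)/n!$ and
\begin{equation}\label{eq:R}
R(x,q)=c(x)\sum_{j=0}^n\binom nj\frac{(-q)^j}{x+j},\qquad P(x,w)=e^{xw}R(x,e^w).
\end{equation}
Thus $R$ is a polynomial of degree $n$ in each variable, and $P$ is entire. We also write $d(w)=\min\{1,\operatorname{dist}(w,2\pi i\mathbb Z)\}$. The following facts are used repeatedly.

\begin{lemma}\label{lemma:basic}
For $x>0$ the number $w_p(x)=\log q_{p,b}(x)$ is the only negative solution of $P(x,w)=p$. For all complex $x,q,w$ and all $k\in\mathbb Z$,
\begin{gather}
R(x,q)=\sum_{j=0}^n\frac{(x)_j}{j!}(1-q)^j,\label{eq:R2}\\
\partial_wP(x,w)=c(x)e^{xw}(1-e^w)^n,\qquad P(x,2\pi ik)=e^{2\pi ikx}.\label{eq:Pw}
\end{gather}
Moreover, $|1-e^w|\ge c_0\,d(w)(1+|e^w|)$ with an absolute constant $c_0>0$.
\end{lemma}
\begin{proof}
The beta distribution function is $c(x)\int_0^qt^{x-1}(1-t)^n\,dt$. The binomial formula shows that it equals $q^xR(x,q)$, and repeated integration by parts gives \eqref{eq:R2}. The relations \eqref{eq:Pw} follow. Finally, $|1-e^w|/(1+|e^w|)$ has period $2\pi i$, tends to $1$ as $\Re w\to\pm\infty$, and vanishes only on $2\pi i\mathbb Z$, to first order.
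\end{proof}

\section{The quantiles in the right half-plane}
Expansions of quantiles in powers of $\alpha=p^{1/x}$ are used in numerical work, see \cite{GST} for the gamma case. Here we need such an expansion for complex $x$ and up to $|\alpha|=1$. In analogy with the definition of $u_p$ we write $q=\alpha e^U$, so that the equation for the quantile becomes
\begin{equation}\label{eq:U}
e^{xU}R(x,\alpha e^U)=1 .
\end{equation}
The derivative of the left-hand side with respect to $U$ is $c(x)e^{xU}(1-q)^n$. Hence, for $x$ in
$$
\Lambda=\{x:\Re x\ge0,\ x\ne0\},
$$
the implicit function theorem applies wherever $q\ne1$. In particular there is a holomorphic solution $U(x,\alpha)$ near $\Lambda\times\{0\}$ with
$$
U(x,0)=-\frac1x\sum_{j=1}^n\log\Bigl(1+\frac xj\Bigr).
$$
Differentiating \eqref{eq:U} we find
\begin{equation}\label{eq:ode}
1+\alpha\,\partial_\alpha U=h(x,q),\qquad\text{where}\quad h(x,q)=\frac{xR(x,q)}{c(x)(1-q)^n}.
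\end{equation}
Let $\D$ denote the open unit disc.

\begin{prop}\label{prop:disc}
The function $U$ extends to a continuous solution of \eqref{eq:U} on $\Lambda\times\overline\D$, holomorphic in the interior. It satisfies $U(x,1)=0$, and $\alpha e^{U(x,\alpha)}\ne1$ for $\alpha\ne1$.
\end{prop}

Call $x\in\Lambda$ \emph{regular} if the germ $U(x,\cdot)$ extends holomorphically to $\D$ and continuously to $\overline\D$, with $U(x,1)=0$ and with $q\ne1$ on $\overline\D\setminus\{1\}$. The proposition will follow from three lemmas.

\begin{lemma}\label{lemma:real}
Every $x>0$ is regular.
\end{lemma}
\begin{proof}
We have
$$
h(x,q)=x\int_0^1t^{x-1}\Bigl(1+(1-t)\frac q{1-q}\Bigr)^n dt .
$$
This is a power series in $q$ with positive coefficients and constant term $1$. Writing $U=\sum_{N\ge0}U_N\alpha^N$, we get from \eqref{eq:ode} by induction that $U_N>0$ for $N\ge1$.

For small $\alpha>0$ the sum is $\log(q_{\alpha^x,b}(x)/\alpha)$. This function is real analytic on $(0,1)$ and tends to $0$ as $\alpha\to1$. By Pringsheim's theorem the series converges in $\D$, and by monotone convergence $\sum_{N\geq 0} U_N=0$. So the series converges absolutely on $\overline\D$. Since $U_1>0$, we have $\Re U<0$, and hence $|q|<1$, on $\overline\D\setminus\{1\}$.
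\end{proof}

\begin{lemma}\label{lemma:open}
A regular point $x_0$ has a neighbourhood $V$ in $\Lambda$ consisting of regular points, such that $U$ is continuous on $V\times\overline\D$ and holomorphic in its interior.
\end{lemma}
\begin{proof}
If $\alpha_0\in\overline\D\setminus\{1\}$, the implicit function theorem extends $U(x_0,\cdot)$ to a holomorphic solution near $(x_0,\alpha_0)$, with $q\ne1$.

Near $\alpha=1$ put $\eta=\log\alpha$ and $w=\eta+U$, so that \eqref{eq:U} reads $P(x,w)=e^{x\eta}$. By \eqref{eq:Pw} we may write
$$
x^{-1}\log P(x,w)=-\chi(x,w)^b
$$
near $(x_0,0)$, where $\chi$ is holomorphic, $\chi(x,0)=0$ and $\partial_w\chi\ne0$. By continuity, our solution for $x=x_0$ satisfies $\chi(x,w)=\varepsilon(-\eta)^{1/b}$ for small $\eta$ with $\Re\eta\le0$, where $\varepsilon$ is a fixed $b$th root of unity. The same equation defines $w$ for $x$ near $x_0$. This $w$ is jointly continuous, is holomorphic for $\eta\ne0$, and vanishes exactly when $\eta=0$.

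Finitely many of these neighbourhoods cover $\{x_0\}\times\overline\D$. By local uniqueness the solutions agree on the overlaps when $x$ is close to $x_0$.
\end{proof}

\begin{lemma}\label{lemma:closed}
The set of regular points is closed in $\Lambda$.
\end{lemma}
\begin{proof}
Let $x_k$ be regular and $x_k\to x_0\in\Lambda$. By Lemma \ref{lemma:real} we may assume that $x_0$ is not real. For $\Re\eta<0$ the functions $W_k(\eta)=\eta+U(x_k,e^\eta)$ satisfy $W_k'=h(x_k,e^{W_k})$. Lemma \ref{lemma:basic} then gives
$$
d(W_k)^n|W_k'|\le C,
$$
with $C$ independent of $k$. Along a curve whose end points are at least $\epsilon$ apart, the integral $\int d(w)^n|dw|$ has a positive lower bound depending only on $\epsilon$ and $n$. Therefore the $W_k$ are uniformly equicontinuous.

Since $U(x_k,\cdot)\to U(x_0,\cdot)$ near $0$, a subsequence converges uniformly on $\overline\D$. The limit $U$ extends $U(x_0,\cdot)$, solves \eqref{eq:U} and vanishes at $1$.

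Suppose that $q=1$ at some $\alpha\in\overline\D$. In $\D$ we have $c(x_0)(1-q)^n(1+\alpha U')=x_0R(x_0,q)$, and $R(x_0,1)=1$. Hence $|\alpha|=1$, and $U(\alpha)$ is purely imaginary. By \eqref{eq:U} so is $x_0U(\alpha)$. As $x_0$ is not real, $U(\alpha)=0$ and thus $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disc}]
The set $\Lambda$ is connected, so by the three lemmas all its points are regular. Joint continuity and holomorphy are contained in Lemma \ref{lemma:open}.
\end{proof}

As $|e^{-\lambda/x}|\le1$ on $\Lambda$, the formula
\begin{equation}\label{eq:w}
w_p(x)=-\frac\lambda x+U\bigl(x,e^{-\lambda/x}\bigr)
\end{equation}
extends $w_p$ to a solution of $P(x,w)=p$ which is continuous on $\Lambda$ and holomorphic for $\Re x>0$.

\section{The quantiles in an upper half-plane}
\begin{prop}\label{prop:upper}
The function $w_p$ continues holomorphically to the half-plane $\Im x>\delta$, and $\Im w_p>0$ there.
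\end{prop}

We first examine $w_p$ near infinity, and at points where it is real.

\begin{lemma}\label{lemma:infty}
The function $w_p$ continues holomorphically to a neighbourhood of $\infty$, with $w_p(x)=-v_0/x+O(x^{-2})$ for some $v_0>0$. If $\Im x>0$ and $|x|$ is large, then $\Im w_p(x)>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:R2},
$$
P(x,-v/x)=e^{-v}\sum_{j=0}^n\frac{(x)_j}{j!\,x^j}\bigl(x(1-e^{-v/x})\bigr)^j
$$
is an entire function of $(1/x,v)$. For $1/x=0$ it equals $e^{-v}\sum_{j\le n}v^j/j!$, which takes the value $p$ at some $v_0>0$, with non-zero derivative. The implicit function theorem gives a solution $v$, and $-v/x=w_p(x)$ for large positive $x$. Thus $w_p$ is a real power series in $-1/x$ beginning with $v_0\cdot(-1/x)$. Such a series maps a small upper half-disc into the upper half-plane.
\end{proof}

\begin{lemma}\label{lemma:touch}
Let $w$ be a holomorphic solution of $P(x,w(x))=p$ near a non-real point $x_0$. If $\Im w(x_0)=0$, then $\Im w'(x_0)\ne0$.
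\end{lemma}
\begin{proof}
Since $P(x,0)=1$, we have $w(x_0)\ne0$. For fixed real $w\ne0$ consider
\begin{equation}\label{eq:V}
-\frac{\partial_xP}{\partial_wP}=-\frac{wR(x,e^w)+\partial_xR(x,e^w)}{c(x)(1-e^w)^n}.
\end{equation}
This is a rational function of $x$. It vanishes at $\infty$ and has at most simple poles, at $0,-1,\dots,-n$. The residues are found from
$$
1-P(x,w)=c(x)\int_w^0e^{xt}(1-e^t)^n\,dt,
$$
and we obtain
$$
-\frac{\partial_xP}{\partial_wP}=\sum_{j=0}^n\frac{a_j}{x+j},\qquad a_j=\int_w^0e^{j(w-t)}\Bigl(\frac{1-e^t}{1-e^w}\Bigr)^ndt .
$$
All $a_j$ have the sign of $-w$. Hence the sum is not real when $x$ is not real.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Continue $w=w_p$ along a polygonal path in $\Im x>\delta$, starting in the right half-plane. Suppose that this can be done up to, but not including, a point $x_*$.

By \eqref{eq:V} and Lemma \ref{lemma:basic}, $|w'|\le C(1+|w|)$ on the path wherever $d(w)=1$. So while $w$ crosses the annulus $2\pi k+1\le|w|\le2\pi k+2$, $k\geq1$, the point $x$ travels a distance of at least a constant times $1/k$. The path has finite length, and hence $w$ remains bounded.

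Let $w_*$ be a cluster value of $w$ at $x_*$. Then $P(x_*,w_*)=p$. If $w_*=2\pi ik$, then $e^{2\pi ikx_*}=p$. This implies $k\Im x_*=\delta$, which is impossible. Hence $\partial_wP(x_*,w_*)\ne0$, and the implicit function theorem continues $w$ past $x_*$. The first assertion now follows from the monodromy theorem.

By Lemma \ref{lemma:infty} the zeros of $\Im w_p$ in the half-plane form a bounded set. If it is not empty, it contains a point $x_0$ with largest imaginary part. Above the horizontal line through $x_0$ we have $\Im w_p>0$. So the restriction of $\Im w_p$ to this line has a minimum at $x_0$, and $\Im w_p'(x_0)=0$. This contradicts Lemma \ref{lemma:touch}.
\end{proof}

\section{The behaviour on the imaginary axis}
We normalize the boundary values of $\Im w_p$ by putting
\begin{equation}\label{eq:Theta}
\Theta(t)=\frac1\pi\Im w_p(i\delta t),\qquad t>0 .
\end{equation}
The first term in \eqref{eq:w} contributes $2/t$ to $\Theta$. The contribution of the second term is bounded independently of $p$ and $b$.

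\begin{prop}\label{prop:axis}
For $t>0$,
\begin{equation}\label{eq:bounds}
\Bigl\lfloor\frac2t\Bigr\rfloor\le\Theta(t)\le2\Bigl\lceil\frac1t-\frac16\Bigr\rceil+1 .
\end{equation}
\end{prop}

For the proof we fix $x=i\tau$, $\tau>0$, and let $p$ vary. Define
$$
\theta(y)=y+\Im U(i\tau,e^{iy}),\qquad y\in\mathbb R .
$$
Then $\theta$ is continuous, $\theta(0)=0$ and $\theta(y+2\pi)=\theta(y)+2\pi$. By \eqref{eq:w},
\begin{equation}\label{eq:theta}
\Im w_p(i\tau)=\theta(\lambda/\tau).
\end{equation}
For $r\ge0$ we have from \eqref{eq:R} that
\begin{equation}\label{eq:M}
R(i\tau,-r)=M(r)\prod_{j=1}^n\Bigl(1+\frac{i\tau}j\Bigr),\qquad
M(r)=1+\sum_{j=1}^n\binom njr^j\frac{i\tau}{j+i\tau}.
\end{equation}
Here $\Re M\ge1$ and $\Im M\ge0$. We define $\log R(i\tau,-r)$ as the sum of the principal logarithms of the factors in \eqref{eq:M}, and $\arg R(i\tau,-r)$ as its imaginary part.

\begin{lemma}\label{lemma:size}
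If $r>0$ and $\tau\log r+\arg R(i\tau,-r)=0$, then
$$
0<\log|R(i\tau,-r)|<\frac{2\pi\tau}3 .
$$
\end{lemma}
\begin{proof}
The lower bound is clear from \eqref{eq:M}. Since $\arctan(\tau/j)\ge\tau/\sqrt{j^2+\tau^2}$,
$$
-\log r\ge\sum_{j=1}^n\frac1{\sqrt{j^2+\tau^2}}\ge\int_1^b\frac{dt}{\sqrt{t^2+\tau^2}}\ge\log\frac{2b}{1+\sqrt{1+\tau^2}} .
$$
Thus $nr\le\rho$, where $\rho=(1+\sqrt{1+\tau^2})/2$. Furthermore,
$$
\prod_{j=1}^n\Bigl(1+\frac{\tau^2}{j^2}\Bigr)\le\frac{\sinh\pi\tau}{\pi\tau}\le\min\Bigl\{\frac{e^{\pi\tau}}{2\pi\tau},\,e^{\pi^2\tau^2/6}\Bigr\}.
$$

Suppose that $\tau\ge3/4$. Then $2\rho\le\tau+3/2$ and $\log(2\pi\tau)>3/2$. As $|M|\le e^\rho$,
$$
\log|R|\le\rho+\frac{\pi\tau}2-\frac12\log(2\pi\tau)<\frac{\pi+1}2\,\tau<\frac{2\pi}3\tau .
$$

Suppose that $\tau\le3/4$. Then $\rho\le9/8$, and also $\rho\le\sqrt{1+\tau^2}$. Hence
$$
\frac{\log|M|}\tau\le\sum_{j=1}^\infty\frac{\rho^j}{j!\sqrt{j^2+\tau^2}}\le1+\sum_{j=2}^\infty\frac{(9/8)^j}{j\cdot j!}<1.43 .
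$$
Therefore $\tau^{-1}\log|R|<1.43+\pi^2/16<2\pi/3$.
\end{proof}

\begin{lemma}\label{lemma:cross}
There is $y_*\in(\pi/3,\pi)$ such that, for every integer $k$, the difference $\theta(y)-(2k+1)\pi$ has the sign of $y-y_*-2k\pi$.
\end{lemma}
\begin{proof}
For $r\ge0$ put
$$
W(r)=-\frac{\log R(i\tau,-r)}{i\tau},\qquad\alpha(r)=-re^{-W(r)} .
$$
The pair $(\alpha(r),W(r))$ solves \eqref{eq:U} with $q=-r\neq1$, and $W(0)=U(i\tau,0)$. We have $|\alpha(r)|=r\exp(\tau^{-1}\arg R)\ge r$, so there is a first $r$ with $|\alpha(r)|=1$. By local uniqueness and continuity, $U(i\tau,\alpha(r))=W(r)$ up to and including this value of $r$. There
$$
\alpha(r)=e^{iy_*},\qquad y_*=\pi-\Im W(r)=\pi-\tau^{-1}\log|R(i\tau,-r)| .
$$
Thus $\theta(y_*)=\pi$, and Lemma \ref{lemma:size} gives $\pi/3<y_*<\pi$.

Now let $y$ be any point where $\theta(y)$ is an odd multiple of $\pi$. There $q=-r$ for some $r>0$, so $U$ is holomorphic near $e^{iy}$. By \eqref{eq:ode},
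$$
\theta'(y)=\Re h(i\tau,-r)=\frac{\Re M(r)}{(1+r)^n}>0 .
$$
So each odd multiple of $\pi$ is crossed only once, and upwards. The lemma follows since $\theta(y_*+2k\pi)=(2k+1)\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:axis}]
Let $\tau=\delta t$ and $y=\lambda/\tau=2\pi/t$, so that $\pi\Theta(t)=\theta(y)$. With $k=\lceil1/t-1/6\rceil$ we have $y\le2k\pi+\pi/3$. Lemma \ref{lemma:cross} then gives the upper bound.

Next let $j=\lfloor2/t\rfloor$, so that $j\pi\le y<(j+1)\pi$. If $j$ is odd, the same lemma gives $\theta(y)>j\pi$. If $j$ is even, then $\theta(y)=j\pi+\theta(y')$ with $0\le y'<\pi$, and it suffices to show that $\theta(y')>0$ when $y'>0$. By \eqref{eq:theta}, $\theta(y')=\Im w_{p'}(i\tau)$ for the level $p'=e^{-\tau y'}$. Since $\tau>-\log p'/(2\pi)$, this number is positive by Proposition \ref{prop:upper}.
\end{proof}

\begin{cor}\label{cor:quadrant}
We have $\Im w_p(x)>0$ whenever $\Re x\ge0$ and $\Im x>0$.
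\end{cor}
\begin{proof}
On the imaginary axis this follows from Propositions \ref{prop:upper} and \ref{prop:axis}, and near $\infty$ from Lemma \ref{lemma:infty}. If $\Im w_p$ had zeros in the quadrant, there would therefore be one with largest imaginary part, and it would be an interior point. As in the proof of Proposition \ref{prop:upper}, this contradicts Lemma \ref{lemma:touch}.
\end{proof}

By Proposition \ref{prop:upper}, $\Im w_p$ is a positive harmonic function in $\Im x>\delta$. It is $O(1/|x|)$ at infinity, so it is the Poisson integral of a finite positive measure. Consequently
\begin{equation}\label{eq:sigma}
\Theta(1+t)=\int_0^\infty\frac t{t^2+r^2}\,d\sigma(r),\qquad t>0,
\end{equation}
for a finite positive measure $\sigma$ on $[0,\infty)$.

\section{Positivity of a sine transform}
Only \eqref{eq:bounds} and \eqref{eq:sigma} are used in this section.

\begin{prop}\label{prop:sine}
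Let $\Theta$ be a continuous function on $(0,\infty)$ satisfying \eqref{eq:bounds} and \eqref{eq:sigma}. Then for $s>0$ the improper integral
$$
I(s)=\int_0^\infty\Theta(t)\sin st\,dt
$$
converges, and $1/40<I(s)<7+6/s$.
\end{prop}

Put $f(t)=\Theta(1+t)$. From \eqref{eq:bounds} we get
\begin{gather}
0\le f\le3,\qquad f(1)\ge1,\qquad f(t)\le1\ \text{ for }t\ge5,\label{eq:f}\\
-1\le\Theta(t)-\frac2t\le\frac83 .\label{eq:e}
\end{gather}
We split the integral as
\begin{equation}\label{eq:split}
I(s)=J(s)+C(s)\sin s+S(s)\cos s,
\end{equation}
where
$$
J(s)=\int_0^1\Theta(t)\sin st\,dt,\qquad C(s)+iS(s)=\int_0^\infty f(t)e^{ist}\,dt .
$$
For fixed $s$, integration by parts shows that $\int_1^Tte^{ist}(t^2+r^2)^{-1}dt$ is bounded uniformly in $r$ and $T$. Since $f$ is bounded, $\sigma$ has no mass at $0$, and Fubini's theorem applies on $0<t<1$. Hence the integrals converge, and
\begin{equation}\label{eq:CS}
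S(s)=\frac\pi2\int_0^\infty e^{-sr}d\sigma(r),\qquad C(s)=\int_0^\infty A(sr)\,d\sigma(r),
\end{equation}
where
\begin{equation}\label{eq:A}
A(z)=\int_0^\infty\frac{t\cos t}{t^2+z^2}\,dt .
\end{equation}

\begin{lemma}\label{lemma:est}
The following estimates hold.
\begin{enumerate}
\item[(a)] $J(s)\ge\frac74s-\frac1{10}s^3$ for $0<s\le\pi$.
\item[(b)] $|C(s)+iS(s)|\le6/s$ for $s>0$.
\item[(c)] $C(s)\ge-\max\{1,1/s\}$ for $s>0$.
\item[(d)] $S(s)\ge0$ for $s>0$, and $S(s)\ge1.1\,e^{-s/2}$ for $0<s\le3/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $(0,1)$ we have $\sin st\ge0$ and $\lfloor2/t\rfloor=2+\#\{k\ge3:t\le2/k\}$. Using $1-\cos y\ge y^2/2-y^4/24$ we obtain
\begin{align*}
J(s)&\ge\frac1s\Bigl(2(1-\cos s)+\sum_{k\ge3}\Bigl(1-\cos\frac{2s}k\Bigr)\Bigr)\\
&\ge\Bigl(1+2\sum_{k\ge3}\frac1{k^2}\Bigr)s-\Bigl(\frac1{12}+\frac23\sum_{k\ge3}\frac1{k^4}\Bigr)s^3 .
\end{align*}
The two coefficients are $1.789\ldots$ and $0.096\ldots$.

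(b) By \eqref{eq:sigma}, $f$ is holomorphic for $\Re t>0$. If $|\arg t|\le\pi/4$, then $|t^2+r^2|\ge(|t|^2+r^2)/\sqrt2$, so $|f(t)|\le\sqrt2f(|t|)$. As $f(t)=O(1/t)$, the path of integration may be turned to the ray $\arg t=\pi/4$. This gives
$$
|C(s)+iS(s)|\le3\sqrt2\int_0^\infty e^{-st/\sqrt2}\,dt=\frac6s .
$$

(c) Lemma \ref{lemma:A} states that $A(z)\ge-5/(z^2+25)$. By \eqref{eq:CS} it follows that $C(s)\ge-f(5/s)/s$. For $s\le1$ we have $f(5/s)\le1$. For $s\ge1$ we have $f(5/s)\le sf(5)\le s$, because $tf(t)$ is increasing.

(d) The first claim is clear from \eqref{eq:CS}. For $r\ge7$ we have $(25+r^2)/(1+r^2)\le74/50$, and hence
$$
\int_{[0,7]}\frac{d\sigma(r)}{1+r^2}\ge f(1)-\frac{74}{50}\cdot\frac{f(5)}5\ge0.704 .
$$
Moreover $\log(1+r^2)\ge\frac35(r-\frac12)$ on $[\frac12,7]$. On $[\frac12,1]$ this holds since $\log(1+r^2)\ge r^2\log2\ge(r-\frac14)\log2$. On $[1,7]$ it holds by concavity, since $\log2>0.3$ and $\log50>3.9$. Therefore $(1+r^2)e^{-sr}\ge e^{-s/2}$ for $0\le r\le7$ and $0<s\le3/5$. So $S(s)\ge0.352\,\pi e^{-s/2}\ge1.1\,e^{-s/2}$.
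\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sine}]
Let $\Si(s)=\int_0^st^{-1}\sin t\,dt$. By \eqref{eq:e} and (b),
$$
I(s)\le2\Si(\pi)+\frac83+\frac6s<7+\frac6s .
$$
For the lower bound we use \eqref{eq:split} on five intervals. Observe that (c) gives $C(s)\sin s\ge-1$ for $0<s\le\pi$.

If $0<s\le3/5$, then $e^{-s/2}\cos s\ge1-s$. Hence, by (a) and (d),
$$
I(s)\ge1.7s-1+1.1(1-s)>0.1 .
$$

If $3/5\le s\le\pi/2$, then $S(s)\cos s\ge0$ and the polynomial in (a) is increasing. Its value at $3/5$ is $1.0284$, so $I(s)>0.028$.

If $\pi/2\le s\le11/5$, then $|\cos s|\le s-\pi/2$. By (a) and (b),
$$
I(s)\ge\frac74s-\frac{s^3}{10}-1-\frac6s\Bigl(s-\frac\pi2\Bigr)=\frac74s-\frac{s^3}{10}+\frac{3\pi}s-7 .
$$
The right-hand side decreases on this interval, and it exceeds $0.06$ at $s=11/5$.

If $11/5\le s\le\pi$, then (a) and (b) give $sI(s)\ge\frac74s^2-\frac1{10}s^4-6$. The right-hand side is concave in $s^2$ and exceeds $0.12$ at both end points. Hence $I(s)>0.12/\pi>1/40$.

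Finally let $s\ge\pi$, and put $N=\int_0^s\max\{-\sin t,0\}\,dt$. We have $1-\cos y\le\frac34y$ on $[0,\pi]$, as is seen by checking the points where $\sin y=\frac34$. By periodicity it follows that $N\le\frac34(s-\pi)$. Also $\int_0^s\max\{\sin t,0\}\,dt\le N+2$. By \eqref{eq:e} and (b),
$$
I(s)\ge2\Si(s)-\frac{N+2}s-\frac{8N}{3s}-\frac6s\ge2\Si(s)-\frac{11}4+\frac{11\pi/4-8}s .
$$
The last term is positive, and $\Si(s)\ge\Si(2\pi)>1.41$ for $s\ge\pi$. Thus $I(s)>0.07$.
\end{proof}

\section{Complete monotonicity}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:beta}]
The function $G(\xi)=-w_p(\sqrt\xi)$ is holomorphic in $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and tends to $0$ at $\infty$. By Corollary \ref{cor:quadrant}, $\Im G<0$ in the upper half-plane. A function with these properties is a Stieltjes transform,
$$
G(\xi)=\int_{[0,\infty)}\frac{d\mu(r)}{\xi+r},\qquad\mu\ge0,
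$$
see \cite[Chapter 7]{SSV}.

Since $w_p$ is continuous on $\Lambda$, the inversion formula shows that $\mu$ has the density $\pi^{-1}\Im w_p(i\sqrt r)$ on $(0,\infty)$. For $x>0$ we have by \eqref{eq:R2} that
$$
0<-xw_p(x)=\lambda+\log R(x,q_{p,b}(x))\le\lambda+\log R(x,0).
$$
Hence $\mu(\{0\})=-\lim_{x\to0}x^2w_p(x)=0$, and
$$
-w_p(x)=\frac2\pi\int_0^\infty\frac{\tau}{x^2+\tau^2}\Im w_p(i\tau)\,d\tau .
$$

We insert $\tau/(x^2+\tau^2)=\int_0^\infty e^{-xs}\sin s\tau\,ds$. The function $\Im w_p(i\tau)$ is $O(1/\tau)$ at $0$ by \eqref{eq:e}, and it equals $v_0/\tau+O(\tau^{-2})$ at $\infty$ by Lemma \ref{lemma:infty}. So the integrals $\int_0^T\Im w_p(i\tau)\sin s\tau\,d\tau$ are $O(1+s)$ uniformly in $T$, and the order of integration may be reversed. We obtain the asserted representation, with
$$
k_{p,b}(s)=\frac2\pi\int_0^\infty\Im w_p(i\tau)\sin s\tau\,d\tau=\frac\lambda\pi\,I(\delta s).
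$$
Now Proposition \ref{prop:sine} gives $\lambda/(40\pi)<k_{p,b}(s)<7\lambda/\pi+12/s$, which implies \eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
If $X_b$ is beta distributed with parameters $x$ and $b$, then $bX_b$ converges in law to the gamma distribution with shape $x$ as $b\to\infty$. Hence $b\,q_{p,b}(x)\to m_p(x)$, and Theorem \ref{thm:beta} yields
$$
\log\frac{m_p(x)}{m_p(1)}=\lim_{b\to\infty}\int_0^\infty(e^{-s}-e^{-xs})k_{p,b}(s)\,ds ,
$$
where $b$ runs through the integers.

The functions $k_{p,b}(s)/(3\lambda+12/s)$ are bounded by $1$. So a subsequence has a weak$^*$ limit in $L^\infty(0,\infty)$, which we write as $k_p(s)/(3\lambda+12/s)$. After a change on a null set, $k_p$ satisfies \eqref{eq:k}. Since $(e^{-s}-e^{-xs})(3\lambda+12/s)$ is integrable,
$$
\log\frac{m_p(x)}{m_p(1)}=\int_0^\infty(e^{-s}-e^{-xs})k_p(s)\,ds .
$$
The theorem follows by differentiation under the integral sign.
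\end{proof}

Three remarks indicate the limits of these results.

\begin{rem}\label{rem:u}
The factor $p^{1/x}$ cannot be removed: $1/u_p$ is not completely monotonic for any $p$. Indeed, \eqref{eq:m} can be written as
$$
u_p(x)^x\int_0^1xt^{x-1}e^{-tm_p(x)}dt=\Gamma(1+x),
$$
and Jensen's inequality gives
$$
1<u_p(x)\,\Gamma(1+x)^{-1/x}\le e^{m_p(x)} .
$$
By \cite[Proposition 2.4]{P}, $u_p$ is smooth at $0$, and so $m_p$ vanishes there to infinite order. Hence $1/u_p$ has the same Taylor series at $0$ as the analytic function $\Gamma(1+x)^{-1/x}$. By Bernstein's theorem, a completely monotonic function with a convergent Taylor series at $0$ equals the sum of that series near $0$. The strict inequality above excludes this.

It also follows that $\log m_p$ does not extend to a Pick function in $\mathbb C\setminus(-\infty,0]$. Its representing measure would have mass $\lambda$ at $0$. Then $\log u_p$ would be a Pick function too, and $1/u_p$ would be completely monotonic.
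\end{rem}

\begin{rem}
There is no $c>0$ such that $x^c/m_p(x)$ is decreasing for all $p$. This is because $m_p(2)-\log(1+m_p(2))=m_p(1)=-\log(1-p)$, so that $m_p(2)/m_p(1)\to1$ as $p\to1$.
\end{rem}

\begin{rem}\label{rem:small-b}
For each $p$, the function $-\log q_{p,b}$ fails to be completely monotonic for all sufficiently small $b>0$. To see this, let $X$ be beta distributed with parameters $bx$ and $b$. For $t\geq0$, as $b\to0$,
$$
\mathbb E X^{bt}=\frac{\Gamma(bx+bt)\Gamma(bx+b)}{\Gamma(bx)\Gamma(bx+b+bt)}\to\frac x{x+1}+\frac1{x+1}\cdot\frac x{x+t} .
$$
So $-b\log X$ converges in law to a distribution with tail $e^{-xy}/(x+1)$, $y\geq0$. Therefore
$$
-b\log q_{p,b}(bx)\to\frac1x\max\Bigl\{0,\log\frac1{p(x+1)}\Bigr\}.
$$
The limit is not real analytic, whereas a finite pointwise limit of completely monotonic functions is completely monotonic.
\end{rem}

\appendix
\section{An inequality for exponential integrals}\label{sec:app}
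The function in \eqref{eq:A} is
$$
A(z)=\tfrac12\bigl(e^zE_1(z)-e^{-z}\Ei(z)\bigr),\qquad z>0,
$$
see \cite[3.723]{GR}. Hence $A(z)\to0$ as $z\to\infty$, and
$$
A'(z)=\tfrac12\bigl(e^zE_1(z)+e^{-z}\Ei(z)\bigr)-\frac1z,\qquad A''(z)=A(z)+\frac1{z^2}.
$$

\begin{lemma}\label{lemma:A}
For $z>0$ we have $A(z)\ge B(z)$, where $B(z)=-5/(z^2+25)$.
\end{lemma}
\begin{proof}
The values $E_1(2)=0.048900\ldots$ and $\Ei(2)=4.954234\ldots$ give
$$
A(2)=-0.1545\ldots,\qquad A'(2)=0.0159\ldots.
$$
So the tangent $L$ to $A$ at $z=2$ satisfies $L(0)>-0.19>B(0)$ and $L(5/2)>-0.15>B(5/2)$. Since
$$
B''(z)=\frac{10(25-3z^2)}{(z^2+25)^3},
$$
$B$ is convex on $[0,5/2]$, and thus $L>B$ there.

On $(0,5/2]$ we also have $B(z)\ge-1/z^2$. Consider the largest subinterval of $(0,5/2]$ which contains $2$ and on which $A>B$. On it $A''>0$, so $A\ge L$, and $A-B$ is bounded away from $0$. This subinterval must therefore be all of $(0,5/2]$.

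For $z\ge5/2$ the difference $D=A-B$ satisfies
$$
D''-D=-\frac{4z^2-25}{z^2(z^2+25)}+\frac{10(3z^2-25)}{(z^2+25)^3}\le0,
$$
because $(z^2+25)^2\ge100z^2$. Hence $D$ has no negative local minimum in $(5/2,\infty)$. As $D(5/2)>0$ and $D(z)\to0$ at infinity, we conclude that $D\ge0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} H. Alzer and C. Berg, Some classes of completely monotonic functions, II, \emph{Ramanujan J.} 11 (2006), 225--248.
\bibitem{A} D. Askitis, Logarithmic concavity of the inverse incomplete beta function with respect to parameter, arXiv:1710.09708.
\bibitem{BP0} C. Berg and H. L. Pedersen, A completely monotone function related to the Gamma function, \emph{J. Comput. Appl. Math.} 133 (2001), 219--230.
\bibitem{BP1} C. Berg and H. L. Pedersen, The Chen--Rubin conjecture in a continuous setting, \emph{Methods Appl. Anal.} 13 (2006), 63--88.
\bibitem{BP2} C. Berg and H. L. Pedersen, Convexity of the median in the gamma distribution, \emph{Ark. Mat.} 46 (2008), 1--6.
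\bibitem{CR} J. Chen and H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, \emph{Statist. Probab. Lett.} 4 (1986), 281--283.
\bibitem{GST} A. Gil, J. Segura and N. M. Temme, Efficient and accurate algorithms for the computation and inversion of the incomplete gamma function ratios, \emph{SIAM J. Sci. Comput.} 34 (2012), A2965--A2981.
\bibitem{GR} I. S. Gradshteyn and I. M. Ryzhik, \emph{Table of Integrals, Series, and Products}, 7th ed., Academic Press, 2007.
\bibitem{NO} G. Nemes and A. B. Olde Daalhuis, Asymptotic expansions for the incomplete gamma function in the transition regions, \emph{Math. Comp.} 88 (2019), 1805--1827.
\bibitem{P} H. L. Pedersen, On the asymptotic behaviour of the quantiles in the gamma distribution, arXiv:2309.07234.
\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions. Theory and Applications}, 2nd ed., De Gruyter, 2012.
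\bibitem{T} N. M. Temme, Asymptotic inversion of incomplete gamma functions, \emph{Math. Comp.} 58 (1992), 755--764.
\end{thebibliography}
\end{document}
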